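# Reflective prediction with a bounded number of mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a total computable predictor errs at most $d$ times on each member of a class of $\{0,1\}$-valued functions, whatever the order of the examples. We ask whether it can be replaced by a predictor that also decides which data lie within its competence. The new predictor may handle a larger class, and it may have any finite mistake bound on that class.

For $d\le 2$ this is always possible, and four mistakes suffice. For $d=3$ it can be impossible. We construct a class such that, for every superclass of finite Littlestone dimension, every oracle enumerating the realizable samples computes the halting problem. Thus computable online learning, unlike computable PAC learning, cannot always be explained by empirical risk minimization over a larger learnable class.

The proof rests on a class of partial functions on $n$ ordered points, each defined on an initial segment. This class is predictable with three mistakes, whereas every completion of it requires $\Omega(\log n)$ mistakes. This order of growth is optimal.

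*Keywords:* Inductive inference; Reflection; Computable online learning; Littlestone dimension; Partial concept classes

## 1. Motivation and introduction

A learning guarantee applies to a class of targets. Its user would like to know whether the data at hand could come from that class. Jantke [1] and Grieser [2] formalized this wish by equipping a learner with a *reflection*, a second algorithm that assesses whether the data are consistent with some function the learner can learn. Such data are called *acceptable*.

A reflection refers to everything the learner can do. The designer may therefore enlarge the target class until acceptability becomes decidable. For learning in the limit, Grieser showed that reflection is possible precisely when one can enlarge the class until all data are acceptable.

We consider the stronger guarantee of a fixed bound on the number of wrong predictions [3,4]. If the examples may come in any order, no class satisfying this guarantee makes all data acceptable. So a reflection has to draw a real boundary, and the question is whether some enlargement has a decidable one.

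### 1.1. Self-assessment by enlarging the class

The corresponding question has been answered for computable PAC learning. Agarwal *et al.* [5] and Sterkenburg [6] asked whether every computably PAC learnable class lies in a properly learnable one. Delle Rose, Kozachinskiy, Rojas and Steifer [7] proved that it always lies in a class of finite VC dimension with a computable empirical risk minimizer (ERM). An ERM decides acceptability, so self-assessment can always be arranged in that model.

Computable online learning was studied by Hasrati and Ben-David [8]. Assos *et al.* [9] and Kozachinskiy and Steifer [10] showed that finite Littlestone dimension, together with a procedure for finding consistent hypotheses, yields a mistake-bounded algorithm. An online version of the theorem of [7] would say that every computably predictable class lies in a class of this kind.

For predictors that may diverge on inacceptable data, a counterexample follows from [7, Theorem 5]. That class lies in no class of finite VC dimension with decidable acceptability. This obstacle disappears for total predictors (cf. Theorem 2), and these are our subject. The separation in [11] is also different from ours: it concerns a class of finite effective Littlestone dimension that has no computable mistake-bounded predictor at all.

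Our problem leads to the completion, or disambiguation, of partial concept classes, introduced by Alon, Hanneke, Holzman and Moran [12]. Cheung *et al.* [13] found a partial class of Littlestone dimension two with no completion of finite VC dimension. Blondal *et al.* [14] showed that large-margin halfspaces have no completion of bounded Littlestone dimension. We need an example of a much more restricted shape, in which each function is defined on an initial segment of the domain. For this shape, filling in zeros keeps the VC dimension bounded, which is the reason for the positive result in [7].

### 1.2. Results and messages

All results concern $\{0,1\}$-valued functions and total predictors. Unless stated otherwise, the examples come in arbitrary order.

First, every class that is computably predictable with two mistakes is predictable with four mistakes and an exact reflection (cf. Theorem 3).

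Second, there is a class that is computably predictable with three mistakes, but has no superclass of finite Littlestone dimension whose acceptable data are even recursively enumerable (cf. Theorem 5). The oracles that remove this obstacle are exactly those that compute the halting problem (cf. Corollary 2). Exact reflection can fail even for a recursively enumerable target class (cf. Theorem 6).

Third, we determine the order of the loss. For this three-mistake class, every superclass with decidable acceptability requires $\Omega(\log n)$ mistakes on suitable sets of $n$ arguments. Conversely, every class that is computably predictable with $d$ mistakes has such a superclass requiring only $O(d\log n)$ mistakes on each set of $n$ arguments (cf. Theorems 2 and 5).

If the examples come in canonical order, exact reflection costs nothing (cf. Theorem 1). The difficulty therefore comes from combining self-assessment with a guarantee that holds for every order.

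Sections 2 and 3 fix the model, and Section 4 contains the proofs.

## 2. Prediction with a mistake bound

A *binary function* is a map $f:\mathbb N\to\{0,1\}$. An *example* for $f$ is a pair $(x,f(x))$. A *segment* is a finite sequence of examples for some binary function. A *representation* of $f$ is an infinite sequence of examples for $f$ in which every argument occurs. Repetitions are allowed. The *canonical* representation lists the arguments as $0,1,2,\dots$.

For a class $\mathcal H$ of binary functions, $[\mathcal H]$ is the set of segments consistent with some member of $\mathcal H$. By $K$ we denote the halting set, and by $K_s$ its part enumerated within $s$ steps. Logarithms have base two.

A *predictor* is a total map $M$ that assigns a bit $M(\tau,x)$ to each segment $\tau$ and argument $x$. It *errs* at an example $(x,b)$ of a sequence if $M(\tau,x)\ne b$, where $\tau$ is the preceding part of the sequence.

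**Definition 1.** $MB^{arb}_d(M)$ is the class of all recursive binary functions on each of whose representations $M$ errs at most $d$ times. We write $\mathcal C\in MB^{arb}_d$ iff $\mathcal C\subseteq MB^{arb}_d(M)$ for some computable predictor $M$, and we put $MB^{arb}=\bigcup_d MB^{arb}_d$. Omitting the superscript means that only canonical representations are considered.

If a computable predictor errs only finitely often on the canonical representation of $f$, then $f$ is recursive, since its values after the last mistake are the successive predictions.

For $S\subseteq\mathbb N$, let $mb(\mathcal H,S)$ be the least $d$ such that some predictor, computable or not, errs at most $d$ times on every segment from $[\mathcal H]$ with arguments in $S$. If there is no such $d$, the value is $\infty$. By [4], this is the Littlestone dimension of the restriction of $\mathcal H$ to $S$. We abbreviate $mb(\mathcal H,\mathbb N)$ by $mb(\mathcal H)$.

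We also use the *halving algorithm* [3,4]. Given a list of $m$ functions containing the target, it predicts by a majority vote of those consistent with the data. It errs at most $\lfloor\log m\rfloor$ times.

## 3. Reflective prediction

We apply the definitions of [2] to this learning type. Fix $M$ and $d$, and let $\mathcal H=MB^{arb}_d(M)$. A segment is *acceptable* if it belongs to $[\mathcal H]$, and *inacceptable* otherwise.

**Definition 2.** A *reflection* for $(M,d)$ is a total computable map $R$ from segments to $\{0,1\}$ with the following properties.

(1) Along every representation of a member of $\mathcal H$, it converges to $1$.

(2) Along every representation of a recursive binary function that has an inacceptable initial segment, it converges to $0$.

It is *optimistic* if it outputs $0$ only on inacceptable segments, and *pessimistic* if it outputs $1$ only on acceptable ones. It is *exact* if it is both.

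We write $\mathcal C\in MB^{arb}_d\text{-}Refl$ if $\mathcal C\subseteq MB^{arb}_d(M)$ for some computable $M$ such that $(M,d)$ has a reflection. The suffixes $oRefl$, $pRefl$ and $eRefl$ require an optimistic, pessimistic and exact reflection, respectively. Dropping $d$ permits any finite bound. The canonical versions are defined in the same way.

The next lemma relates reflection to the complexity of $[\mathcal H]$.

**Lemma 1.**

(1) *If $(M,d)$ has a pessimistic reflection computable in an oracle $X$, then $[MB^{arb}_d(M)]$ is r.e. in $X$.*

(2) *If $\mathcal H\in MB^{arb}_d$ is nonempty and $[\mathcal H]$ is decidable, then $\mathcal H\in MB^{arb}_d\text{-}eRefl$.*

**Proof.** (1) A segment is acceptable iff the reflection outputs $1$ on some extension of it.

(2) Let $M$ witness $\mathcal H\in MB^{arb}_d$. Let $M'$ behave like $M$ after segments in $[\mathcal H]$. After any other segment, $M'$ predicts the wrong value at arguments it has already seen, and $0$ elsewhere.

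Clearly $\mathcal H\subseteq MB^{arb}_d(M')$. If $f$ has a segment outside $[\mathcal H]$, then appending $d+1$ copies of an example from that segment causes $d+1$ mistakes. Hence $[MB^{arb}_d(M')]=[\mathcal H]$, and the characteristic function of this set is an exact reflection for $(M',d)$. □

## 4. Results

### 4.1. What is always possible

**Theorem 1.** *Let $M$ be a computable predictor and $d\in\mathbb N$.*

(1) *For canonical representations, $(M,d)$ has an exact reflection.*

(2) *For arbitrary representations, $(M,d)$ has an optimistic reflection.*

(3) *For arbitrary representations, the inacceptable segments are r.e. Hence $K$ computes an exact reflection, and a computable exact reflection exists whenever a pessimistic one does.*

**Proof.** (1) A canonical segment is acceptable iff $M$ errs at most $d$ times on it, because such a segment can be continued by the predictions of $M$.

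(2) On input $\tau$, output $0$ iff $M$ errs more than $d$ times on some sequence of length at most $|\tau|$ made of examples from $\tau$.

(3) Every binary function on whose representations $M$ errs at most $d$ times is recursive. So, by König's lemma, $\tau$ is inacceptable iff there is an $n$ such that every binary string of length $n$ compatible with $\tau$ contains a sequence of examples on which $M$ errs more than $d$ times. This condition is r.e. The last assertion follows with Lemma 1(1). □

The following bound uses the device of filling in zeros from [7].

**Theorem 2.** *Every $\mathcal C\in MB^{arb}_d$ lies in a class $\mathcal H$ of finite VC dimension such that $[\mathcal H]$ is decidable and*
$$mb(\mathcal H,S)\le(d+1)\log(|S|+1)$$
*for every finite $S$.*

**Proof.** Let $M$ witness $\mathcal C\in MB^{arb}_d$. Let $T$ consist of the binary strings that contain no sequence of $d+1$ examples on which $M$ errs every time. Then $T$ is a decidable tree, and every member of $\mathcal C$ is a path of $T$. Let $\mathcal H$ consist of the infinite paths of $T$ and the functions $s0^\infty$ with $s\in T$. The restrictions of its members to $\{0,\dots,n-1\}$ are the strings $s0^{n-|s|}$ with $s\in T$ and $|s|\le n$. Thus $[\mathcal H]$ is decidable.

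Let $M'$ run $M$ on the earlier mistakes only. It errs at most $d$ times on examples from any $s\in T$. The restriction of a member of $\mathcal H$ to $S$ is determined by the number of elements of $S$ in the domain of the underlying string or path, and by the places where $M'$ errs when these elements are presented in increasing order. So there are at most $(|S|+1)^{d+1}$ restrictions. This bounds the VC dimension, and halving gives the mistake bound. □

### 4.2. Two mistakes

For two mistakes, the dead ends of the tree can be continued without a logarithmic loss.

**Theorem 3.** $MB^{arb}_2\subseteq MB^{arb}_4\text{-}eRefl$.

**Proof.** Let $M$ witness $\mathcal C\in MB^{arb}_2$. By adding the initial prediction function of $M$ modulo two to all targets and predictions, we may assume that $M$ initially predicts $0$ everywhere. Let $h_y$ be its prediction function after the example $(y,1)$. Let $h_{y,z}$ be its prediction function after the examples $(y,1),(z,1-h_y(z))$.

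Let $T$ be the set of strings $s$ such that, for all $y,z<|s|$,
$$s(y)=1\ \text{ and }\ s(z)\ne h_y(z)\quad\Longrightarrow\quad s\text{ is an initial part of }h_{y,z}.$$
This is a decidable tree. Every member of $\mathcal C$ is a path of $T$, since a violation would produce three mistakes.

Write $y\sim z$ if $y=z$ or $h_y(z)=h_z(y)=1$. Let $p(y)$ be the least $u$ with $u\sim y$, and call $y$ a *root* if $p(y)=y$. Call $y$ *good* if $y\sim u\sim v$ implies $y\sim v$ for all $u,v\le y$. These notions are computable. If $y$ is good, then $p(y)$ is a root. Distinct roots are not related by $\sim$.

A *branch* is a leaf or an infinite path of $T$. We complete a branch $r$ to a total function $\bar r$ by putting, for $y$ outside its domain,
$$\bar r(y)=\begin{cases}\bar r(p(y))&\text{if $y$ is good and }p(y)<y,\\0&\text{otherwise.}\end{cases}$$
Let $\mathcal H$ be the class of completed branches. It is nonempty and contains $\mathcal C$. Every string in $T$ extends to a branch. Hence the restrictions of $\mathcal H$ to $\{0,\dots,n-1\}$ are the strings of length $n$ in $T$, together with the restrictions of the completed shorter leaves. Therefore $[\mathcal H]$ is decidable.

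Let $g_{y,z}$ follow $h_{y,z}$ as long as this stays in $T$, and continue by the displayed rule afterwards. These functions are uniformly computable. By the definition of $T$, every branch $r$ defined at $y$ and $z$ satisfies
$$r(y)=1\ \text{ and }\ r(z)\ne h_y(z)\quad\Longrightarrow\quad\bar r=g_{y,z}.\tag{1}$$
For $y\not\sim z$, put $g^*_{y,z}=g_{y,z}$ if $h_y(z)=0$, and $g^*_{y,z}=g_{z,y}$ otherwise. Then (1) gives
$$y\not\sim z\ \text{ and }\ r(y)=r(z)=1\quad\Longrightarrow\quad\bar r=g^*_{y,z}.\tag{2}$$

*Claim.* From $y$ one can compute a list $E(y)$ of at most three functions such that every $f\in\mathcal H\setminus E(y)$ satisfies $f(y)=f(p(y))$ if $y$ is good, and $f(y)=0$ otherwise.

Let $f=\bar r$. Suppose first that $y$ is good, put $u=p(y)$, and assume $f(y)\ne f(u)$. By the completion rule, $r$ is defined at $y$, and hence at $u<y$. Since $h_y(u)=h_u(y)=1$, (1) yields $f\in\{g_{y,u},g_{u,y}\}$.

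Suppose next that $y$ is not good. Find $u,v<y$ with $y\sim u\sim v$ and $y\not\sim v$. If $f(y)=1$, then $r$ is defined at $y$, $u$ and $v$. If $f(u)=0$, then $f=g_{y,u}$. If $f(u)=1$ and $f(v)=0$, then $f=g_{u,v}$. If $f(v)=1$, then $f=g^*_{y,v}$. This proves the claim.

We now describe a predictor for $\mathcal H$. It predicts $0$ until its first mistake, at $y_1$. Then it predicts $1$ exactly at the good $y$ with $p(y)=p(y_1)$, until its second mistake, at $y_2$. Afterwards it runs the halving algorithm on $E(y_1)\cup E(y_2)$, adding $g^*_{p(y_1),p(y_2)}$ if $p(y_1)\not\sim p(y_2)$. If no member of the list is consistent with the data, it predicts $0$.

We check that the list contains the target $f=\bar r$. Assume $f\notin E(y_1)\cup E(y_2)$. Since $f(y_1)=1$, the argument $y_1$ is good and $f(p(y_1))=1$. By the claim, a prediction $1$ at $y_2$ would have been correct. So the prediction was $0$ and $f(y_2)=1$. It follows that $y_2$ is good, $f(p(y_2))=1$ and $p(y_2)\ne p(y_1)$. Completion assigns $0$ to roots, so $r$ is defined at both roots. Now (2) gives $f=g^*_{p(y_1),p(y_2)}$.

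The list has at most seven members, so halving adds at most two mistakes. Thus all members of $\mathcal H$ are recursive and $\mathcal H\in MB^{arb}_4$. Lemma 1(2) finishes the proof. □

### 4.3. A finite obstruction

Fix $L\ge1$ and put $k=2^L$. We use *levels* $i\in\{0,\dots,k-1\}$ and *layers* $j\in\{1,\dots,k-1\}$, both written with $L$ bits.

For $1\le t\le L$, let $j_t(i)$ consist of the first $t-1$ bits of $i$, followed by a $1$ and then by zeros. These are the comparison points in a binary search for $i$. In particular, $j_t(i)>i$ iff the $t$-th bit of $i$ is $0$. Put
$$J(i)=\{j_t(i)\mid 1\le t\le L,\ j_t(i)>i\}.$$
For a uniformly random level $i$, the expectation of $|J(i)|$ is $L/2$.

**Lemma 2.** *The space $V=\mathbb F_2^{8L+1}$ contains affine subspaces $A_i$ for the levels and $B_j$ for the layers, with direction spaces $W_i$ and $U_j$, such that:*

(a) *$A_i\cap B_j\ne\emptyset$ if $j\in J(i)$.*

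(b) *$A_i\cap B_j=\emptyset$ if $j\le i$.*

(c) *If $\max(j,j')\le\min(i,i')$, then the sum $W_i+W_{i'}+U_j+U_{j'}$ is direct, where $W_{i'}$ is omitted if $i=i'$ and $U_{j'}$ is omitted if $j=j'$.*

**Proof.** We first work in the direct sum of $k-1$ copies of $\mathbb F_2^{L+1}$, one for each layer. Let $g_{ij}$ have the entry $(1,i)$ in component $j$ and zero elsewhere. Let $B_j=\{g_{ij}\mid 0\le i<k\}$. Let $A_i$ be the affine hull of $\{g_{ij}\mid j\in J(i)\}$, or $\{0\}$ if $J(i)$ is empty. Each of these spaces has at most $k$ elements, and (a) holds.

Vectors in $A_i$ and $W_i$ vanish in all components $j\le i$. Vectors in $B_j$ are nonzero in component $j$, and vectors in $U_j$ vanish outside that component. Every nonzero component of a vector in $W_i$ equals $(1,i)$, so $W_i\cap W_{i'}=\{0\}$ for $i\ne i'$. These facts give (b) and (c).

The union of all sets $A_i+B_j$ and $W_i+W_{i'}+U_j+U_{j'}$ has at most $k^4+k^8<2^{8L+1}$ elements. A uniformly random linear map into $V$ sends a given nonzero vector to zero with probability $2^{-(8L+1)}$. Hence some linear map sends no nonzero vector of this union to zero. The images of our spaces under that map still satisfy (a)–(c). □

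Such spaces can be found from $L$ by exhaustive search. They define a class $\mathcal G_L$ of partial functions as follows.

A *point* of layer $j$ is a pair $(j,B)$, where $B$ is a coset of $U_j$ in $V$. Since $|U_j|=k$ in the construction, there are fewer than $2^{8L+1}$ points. A *row* of level $i$ is a pair $(i,A)$, where $A$ is a coset of $W_i$. It is defined at the points of the layers $j\le i$, and
$$(i,A)\text{ has value }1\text{ at }(j,B)\iff A\cap B\ne\emptyset .$$
If the points are ordered by layers, every row is defined on an initial segment. We call a point *positive* for a row if the row has value $1$ there. A *completion* of $\mathcal G_L$ is a class of total functions on the points that contains an extension of every row.

We predict by a version of the closure algorithm (cf. [15]). It keeps the set $P$ of positive examples at which it has erred. It predicts $1$ at $y$ iff $P\ne\emptyset$ and no row has value $1$ throughout $P$ and value $0$ at $y$.

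**Theorem 4.**

(1) *The closure algorithm errs at most three times on any sequence of examples from the domain of a row of $\mathcal G_L$.*

(2) *For every completion of $\mathcal G_L$ and every predictor, some sequence of examples for a member of the completion causes more than $L/25$ mistakes.*

**Proof.** (1) Let $r=(i,A)$ be the target. By (c), a coset of $U_j$ with $j\le i$ meets $A$ in at most one vector. So each positive point of $r$ is uniquely of the form $(j,a+U_j)$ with $a\in A$ and $j\le i$. We give it the coordinates $(a,j)$. A *line* is the set of all positive points of $r$ with a prescribed first coordinate, or with a prescribed second coordinate. Two distinct points lie on at most one line.

*Claim.* If another row $r'=(i',A')$ shares at least two positive points with $r$, then their common positive points are exactly the points of one line that lie in the domain of $r'$.

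*Case 1: $i=i'$.* Write $A'=A+\delta$ with $\delta\notin W_i$. The point with coordinates $(a,j)$ is positive for $r'$ iff $\delta\in W_i+U_j$. This condition does not depend on $a$. It holds for at most one $j\le i$, because (c) gives $(W_i+U_j)\cap(W_i+U_{j'})=W_i$ for $j\ne j'$.

*Case 2: $i\ne i'$.* Let $(a,j)$ and $(a',j')$ be any two distinct common positive points. Choose $u\in U_j$ and $u'\in U_{j'}$ with $a+u\in A'$ and $a'+u'\in A'$. Then
$$a+a'\in W_i,\qquad (a+a')+u+u'\in W_{i'}.$$
By (c), $a=a'$ and $u=u'$. The points are distinct, so $j\ne j'$, and (c) gives $u=u'=0$. Thus all common positive points have the same first coordinate $a$, and $a\in A'$. Consequently $r'$ has value $1$ at every point with first coordinate $a$ at which it is defined. This proves the claim.

The algorithm never errs at a negative example, since $r$ itself prevents the prediction $1$. It never errs twice at the same point. Suppose that its first four mistakes occur at $y_1,\dots,y_4$. The third mistake provides a row with values $1,1,0$ at $y_1,y_2,y_3$. By the claim, $y_1$ and $y_2$ lie on a line that does not contain $y_3$. The fourth mistake provides a row different from $r$ with value $1$ at $y_1,y_2,y_3$. By the claim, these three points lie on one line, a contradiction.

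(2) For every row $(i,A)$, fix an extension $f_{i,A}$ in the completion. Let $M$ be a predictor that errs at most $D$ times on the completion.

We consider two arrangements of cosets and all their translates. For $v\in V$, put
$$A_i^{0,v}=v+A_i,\quad B_j^{0,v}=v+B_j,\qquad A_i^{1,v}=v+W_i,\quad B_j^{1,v}=v+U_j.$$
For $b\in\{0,1\}$, let
$$F^{b,v}(i,j)=f_{i,A_i^{b,v}}\bigl(j,B_j^{b,v}\bigr).$$
For $b=0$ and $j\le i$, the two cosets are disjoint by (b). For $b=1$, both contain $v$. Therefore
$$F^{b,v}(i,j)=b\qquad\text{for }j\le i.\tag{3}$$

Now let $j\in J(i)$, and choose $g\in A_i\cap B_j$. Then $A_i^{0,v}=A_i^{1,v+g}$ and $B_j^{0,v}=B_j^{1,v+g}$, so $F^{0,v}(i,j)=F^{1,v+g}(i,j)$. For independent uniform $b$ and $v$, this value is therefore independent of $b$. Hence
$$\Pr_{b,v}\bigl[F^{b,v}(i,j)\ne b\bigr]=\tfrac12\qquad\text{for }j\in J(i).\tag{4}$$

Given $b$, $v$ and $i$, run $M$ for $L$ rounds. In round $t$, present the point $(j_t(i),B^{b,v}_{j_t(i)})$ with the label $F^{b,v}(i,j_t(i))$. All these examples belong to one member of the completion. Call a round *deviant* if its label differs from $b$, and let $\Delta(b,v,i)$ be the number of deviant rounds. By (3) and (4), for independent uniform $b,v,i$,
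$$\mathbb E\,\Delta=\tfrac12\,\mathbb E|J(i)|=L/4.\tag{5}$$

To bound $\Delta$ from above, we classify runs by their sets of mistakes, as in the construction of experts in [16]. Fix $b$, $v$ and $Z\subseteq\{1,\dots,L\}$. Let $I_Z$ be the set of levels $i$ for which $M$ errs exactly in the rounds of $Z$. Encode $i\in I_Z$ by deleting from its binary expansion the bits whose positions are deviant rounds.

This code can be decoded from left to right. Suppose that the first $t-1$ bits and examples have been recovered. The bits determine the point of round $t$. The prediction of $M$, together with $Z$, then determines its label. If this label differs from $b$, the next bit is $0$ by (3). Otherwise the next bit is read from the code word. The decoder stops after $L$ rounds, so the code is injective and prefix-free. Kraft's inequality gives
$$\sum_{i\in I_Z}2^{\Delta(b,v,i)-L}\le1.$$

Only sets $Z$ with $|Z|\le D$ occur. Summing over them, averaging over $b$ and $v$, and using (5) with Jensen's inequality, we obtain
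$$2^{L/4}\le\mathbb E\,2^{\Delta}\le\sum_{t\le D}\binom Lt .$$
If $D\le L/25$, the last sum is at most $2^{H_2(1/25)L}$, where $H_2$ is the binary entropy function. Since $H_2(1/25)<0.243$, this is impossible. □

The logarithmic order in Theorem 4 is optimal, even for partial functions with arbitrary domains (cf. [12,13]). Indeed, let a partial class on $n$ points have mistake bound $d$. Run its predictor through the points in a fixed order, feeding it the defined values and filling each undefined value with its prediction. The resulting completion has at most $(n+1)^d$ members, so halving needs at most $d\log(n+1)$ mistakes.

### 4.4. Three mistakes

We place copies of $\mathcal G_L$ in $\mathbb N$ and open their layers one after another. A row becomes a target if the opening process stops forever at its level.

A *schedule* computably assigns to each *block* $p\in\mathbb N$ a parameter $L(p)\ge 1$ and a nondecreasing sequence of counter values $c_s(p)\in\{0,\dots,2^{L(p)}-1\}$. Let $c(p)=\lim_s c_s(p)$. Fix a computable coding of triples by natural numbers. For a point $y$ of layer $j$ of $\mathcal G_{L(p)}$, call the argument $\langle p,s,y\rangle$ *active* if $s$ is the first stage with $c_s(p)\ge j$.

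Being active is decidable. The active arguments of block $p$ correspond bijectively to the points of the layers $j\le c(p)$, and we identify them with these points.

The *class of the schedule* consists of the zero function and, for each block $p$, the rows of level $c(p)$. Each such row is placed on the active arguments of $p$ and is given the value $0$ at all other arguments. All these functions have finite support.

A class $\mathcal H$ *covers* level $i$ of block $p$ if $i\le c(p)$ and every row of level $i$, placed on the active arguments of $p$, has an extension in $\mathcal H$.

**Lemma 3.**

(1) *The class of every schedule belongs to $MB^{arb}_3$.*

(2) *If $\mathcal H$ covers all levels of a block with parameter $L$, then $mb(\mathcal H,S)>L/25$ for some $S$ with $|S|<2^{8L+1}$.*

**Proof.** (1) Predict $0$ until the first positive example appears. This example identifies the block $p$. From then on, use the closure algorithm for $\mathcal G_{L(p)}$ at the active arguments of $p$, and predict $0$ elsewhere. If a positive example is inactive or belongs to another block, predict $0$ forever. This defines a total computable predictor. A target row is defined at all active arguments of its block, so Theorem 4(1) applies.

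(2) Since the highest level is covered, all layers are opened. The restriction of $\mathcal H$ to the set $S$ of active arguments of the block is a completion of $\mathcal G_L$. Apply Theorem 4(2). □

We can now prove the main result. Its recursion-theoretic step is an elementary relative of Kummer's cardinality theorem [17].

**Theorem 5.** *There is a class $\mathcal C^*\in MB^{arb}_3$ with the following property. Let $\mathcal H\supseteq\mathcal C^*$ be any class of binary functions, and let $[\mathcal H]$ be r.e. in an oracle $X$ with $K\not\le_T X$. Then, for every $L\ge1$, there is a set $S$ with*
$$|S|<2^{8L+1}\qquad\text{and}\qquad mb(\mathcal H,S)>L/25.$$
*In particular, $\mathcal H$ has infinite Littlestone dimension.*

**Proof.** Use one block for each tuple $p=(L,e_1,\dots,e_{k-1})$, where $k=2^L$. Let $c_s(p)$ be the largest $i\le k-1$ such that $e_1,\dots,e_i\in K_s$. Let $\mathcal C^*$ be the class of this schedule. By Lemma 3(1), $\mathcal C^*\in MB^{arb}_3$.

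Let $\mathcal H$ and $X$ be as stated, and fix $L$. The relation "$\mathcal H$ covers level $i$ of block $p$" is r.e. in $X$: wait until $c_s(p)\ge i$, and then wait until the finitely many segments describing the rows of level $i$ appear in $[\mathcal H]$. Since $\mathcal C^*\subseteq\mathcal H$, level $c(p)$ of block $p$ is always covered.

We show the following by induction on $m=0,\dots,k-1$. There is a total $X$-computable procedure that, given $e_{m+1},\dots,e_{k-1}$, finds $e_1,\dots,e_m\in K$ such that $\mathcal H$ covers the levels $0,\dots,m-1$ of the block $(L,e_1,\dots,e_{k-1})$.

For $m=0$ there is nothing to do. Suppose that the procedure for some $m<k-1$ is available, and let $e_{m+2},\dots,e_{k-1}$ be given. For each $e$, let $p_e$ be the block that this procedure produces with $e_{m+1}=e$. The set
$$Q=\{e\mid \mathcal H\text{ covers level }m\text{ of }p_e\}$$
is r.e. in $X$, uniformly in the given numbers. If $e\notin K$, then $c(p_e)=m$, and so $e\in Q$.

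Since $K\not\le_T X$, the complement of $K$ is not r.e. in $X$. Hence $Q$ also contains a member of $K$. Search for some $e\in Q\cap K$ and return the first $m+1$ numbers $e_1,\dots,e_m,e$ of $p_e$. This is the procedure for $m+1$.

For $m=k-1$ we obtain a block $p$ whose levels $0,\dots,k-2$ are covered and for which $c(p)=k-1$. Its last level is covered too, and Lemma 3(2) applies. □

Together with Lemma 1 and Theorems 1 and 3, this determines the relations between the reflection types.

**Corollary 1.**
$$MB^{arb}\text{-}eRefl=MB^{arb}\text{-}pRefl\subsetneq MB^{arb}\text{-}oRefl=MB^{arb}\text{-}Refl=MB^{arb}.$$
*Moreover, $MB^{arb}_d\subseteq MB^{arb}\text{-}eRefl$ iff $d\le2$. For canonical representations, $MB_d\text{-}eRefl=MB_d$ for every $d$.*

**Corollary 2.** *For an oracle $X$, the following are equivalent.*

(1) *$K\le_T X$.*

(2) *For every computable predictor $M$ and every $d$, the pair $(M,d)$ has an $X$-computable exact reflection.*

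(3) *There are a predictor $M$, computable or not, and a bound $d$ such that $\mathcal C^*\subseteq MB^{arb}_d(M)$ and $(M,d)$ has an $X$-computable pessimistic reflection.*

**Proof.** Theorem 1(3) gives (1) ⇒ (2), and $\mathcal C^*\in MB^{arb}_3$ gives (2) ⇒ (3). For (3) ⇒ (1), apply Lemma 1(1) and Theorem 5 to $\mathcal H=MB^{arb}_d(M)$. □

Call a class *enumerable* if it consists of the members of a uniformly computable sequence of total functions. A *computable ERM* for $\mathcal H$ returns, for every sample, a program for a member of $\mathcal H$ with the fewest errors on that sample. In both situations $[\mathcal H]$ is r.e. Hence the online version of the embedding theorem of [7] fails.

**Corollary 3.** *No class of finite Littlestone dimension containing $\mathcal C^*$ is enumerable or has a computable ERM.*

In particular, $\mathcal C^*$ is not enumerable. Requiring an enumerable target class does not restore exact reflection.

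**Theorem 6.** *There is an enumerable class $\mathcal C'\in MB^{arb}_3$ such that every $\mathcal H\supseteq\mathcal C'$ with decidable $[\mathcal H]$ has infinite Littlestone dimension.*

**Proof.** Let $(\varphi_e)$ be a Gödel numbering of the partial computable functions. Use one block for each pair $(L,e)$. Its counter starts at $0$. When the counter has value $i$, the active arguments of the layers up to $i$ are known. Run $\varphi_e$ on the segments describing the rows of level $i$, and keep the counter fixed until all these computations halt.

If all outputs are $1$, increase the counter, unless $i=2^L-1$. If some output is not $1$, keep the counter fixed forever and enumerate the rows of level $i$, extended by zeros, into $\mathcal C'$. Also put the zero function into $\mathcal C'$. Then $\mathcal C'$ is enumerable and is contained in the class of this schedule. Hence $\mathcal C'\in MB^{arb}_3$.

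Let $\mathcal H\supseteq\mathcal C'$, and let $\varphi_e$ be the characteristic function of $[\mathcal H]$. In a block $(L,e)$ no output can differ from $1$, because the rejected segment would then be consistent with a member of $\mathcal C'$. Thus $\mathcal H$ covers all levels of this block. Since $L$ is arbitrary, Lemma 3(2) gives $mb(\mathcal H)=\infty$. □
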